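# Model Regressions in Autobidding Auctions: How Often Can Better Predictions Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining a conversion prediction model can lower the revenue of an autobidding auction. A platform launches many refinements in succession, and we ask how many of them can do harm. For first-price auctions with $n$ budget-constrained target-CPA bidders, we prove that log revenue has quadratic variation at most $\ln^2(2en)$ along every chain of refinements, of any length. The largest possible number of launches that each lose an $\varepsilon$ fraction of revenue is $(\tfrac12+o(1))(\ln n/\varepsilon)^2$ as $n\to\infty$ and $\varepsilon\to0$. The largest possible sum of fractional losses over $T$ launches is $\Theta(\min\{T,\sqrt T\ln n\})$. Second-price auctions admit no such limit. With two bidders and no budgets, a positive sequence is the revenue path of a chain of refinements exactly when its maximum is less than twice its minimum. All equilibria can be forced arbitrarily close to that path.

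## 1. Introduction

Advertising platforms allocate impressions using predicted conversion rates, and autobidders turn those predictions into bids. When the prediction model changes, the autobidders move to a new equilibrium. Badanidiyuru (2026) formalized a better model as a finer calibrated partition of the users and asked when it must improve the platform's metrics. For target-CPA (tCPA) bidders, first-price revenue is monotone when there are no budgets. That paper also gives a refinement that loses 16.8% of first-price revenue with budgets, and one that loses 6.2% of second-price revenue without them.

These examples compare two models. The definition of refinement comes from filtrations, however, and a filtration describes a platform's whole history of model launches.

### 1.1 Motivation and Central Question

Suppose a platform has just seen a better model lose revenue. Perhaps a market can suffer only a few such losses, however its model is developed. Or perhaps every second launch can undo the gain of the previous one, indefinitely. A two-model counterexample is compatible with both. So is a constant-factor efficiency guarantee, which confines revenue to a band without limiting its movement inside the band.

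We therefore ask: *along one filtration, how many launches can lose a given fraction of revenue?*

### 1.2 Our Contributions

**A Lifetime Bound for First Price.** With $n$ budgeted bidders, at most $\ln^2(2en)/(2\varepsilon^2)$ launches can each lose an $\varepsilon$ fraction of revenue. The bound does not depend on the number of launches or users, or on the targets and budgets.

**A Matching Construction.** The order of this bound is correct for every $n\ge2$, and its leading constant is asymptotically exact.

**A Characterization for Second Price.** We determine all revenue paths of two-bidder markets without budgets. Every second launch can lose almost half of the revenue, for as many launches as desired and under every equilibrium selection.

**Key Insights.** Under first price, a revenue change in either direction forces the Eisenberg–Gale objective upward, and calibration limits how far that objective can rise. The limit permits $O(\ln n/\varepsilon^2)$ losses at each revenue scale, and revenue can pass through $\Theta(\ln n)$ scales.

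## 2. Related Work

**Model Refinement.** We use the framework of Badanidiyuru (2026), including the device of copying a coarse allocation to a finer partition. For quasi-linear bidders, the revenue effect of information is studied by Board (2009), Emek et al. (2014), and Badanidiyuru, Bhawalkar, and Xu (2018).

**First-Price Auctions and Pacing.** Building on Borgs et al. (2007), Conitzer et al. (2022) show that first-price pacing equilibria exist, have unique multipliers, and solve an Eisenberg–Gale program. They also observe that raising a value can lower revenue. Caragiannis, Ipsen, and Skoulakis (2026) show that revenue equals liquid welfare and is at least half the optimum. Afiouni and Kroer (2026) prove the half-optimal liquid welfare guarantee for bid-maximizing pay-your-bid mechanisms. It follows that one launch loses at most half of revenue. This gives a cumulative bound of $T/2$ and no finite bound on the number of losses.

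**Second-Price Autobidding.** Aggarwal, Badanidiyuru, and Mehta (2019) prove the factor-two efficiency bound. Li and Tang (2022) and Paes Leme et al. (2024) exhibit multiplicity and instability of equilibria. Our construction keeps the true values fixed, only adds information, and controls every equilibrium at every step.

**Variation Bounds.** Mertens and Zamir (1977) study the maximal variation of a bounded martingale. Neyman (2013) proves the order-optimal bound $\sqrt{2T\ln d}$ for martingales of beliefs over $d$ states. We borrow from this literature the plan of charging squared increments to a potential. Relative-entropy inequalities for market convex programs appear in Birnbaum, Devanur, and Xiao (2011), and Cheung, Hoefer, and Nakhe (2018) use potentials to track the equilibria of changing markets.

**Positioning.** We know of no earlier bound on the number of harmful refinements in an autobidding market. Martingale bounds do not apply directly, since equilibrium revenue is a deterministic sequence that moves in both directions. Its worst-case rate, $\sqrt T\ln n$, also differs from the rate for beliefs.

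## 3. Model Definition and Problem Setting

### 3.1 Problem Setting

A *market* has $n\ge2$ advertisers and finitely many users $u$ with positive weights $w_u$. Advertiser $i$ has a CPA target $v_i$, equal to its value per conversion, and a budget $B_i>0$. Its true conversion probability on user $u$ is $p_i(u)$.

We work with the values $V_i(u)=v_ip_i(u)$. Any nonnegative values arise this way if the targets are large enough. Let $A_i=\sum_u w_uV_i(u)$, and assume that some $A_i$ is positive. An advertiser without a budget is represented by any finite $B_i>A_i$.

### 3.2 Prediction Models and Filtrations

**Definition 3.1 (Model and Refinement).** A *model* $\mathcal M$ is a partition of the users into clusters. On a cluster $C$ of weight $w_C$, it predicts the calibrated value
$$V_{i,C}=\frac1{w_C}\sum_{u\in C}w_uV_i(u).$$
We write $\mathcal M'\succeq\mathcal M$ if each cluster of $\mathcal M'$ lies within a cluster of $\mathcal M$.

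**Definition 3.2 (Filtration).** A *filtration* is a chain $\mathcal M_0\preceq\dots\preceq\mathcal M_T$ on one fixed market. *Launch* $t$ replaces $\mathcal M_{t-1}$ by $\mathcal M_t$. We write $R_t$ for equilibrium revenue under $\mathcal M_t$.

### 3.3 Central Question

**Definition 3.3 (Regression and Cumulative Loss).** For $0<\varepsilon<1$, launch $t$ is an *$\varepsilon$-regression* if $R_t\le(1-\varepsilon)R_{t-1}$. The *cumulative loss* of a filtration is $\sum_{t=1}^T(1-R_t/R_{t-1})_+$.

Consider first-price markets with budgets and at most $n$ bidders. Let $N(n,\varepsilon)$ be the supremum of the number of $\varepsilon$-regressions over all such markets and all filtrations. Let $L(n,T)$ be the supremum of the cumulative loss over filtrations with $T$ launches. We seek these two quantities and their second-price counterparts.

## 4. Auction Mechanisms and Bidder Models

### 4.1 Uniform Bidding

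Bidder $i$ bids $\mu_iV_{i,C}$ per unit weight on cluster $C$. Each cluster is allocated in full to its highest bidders, and ties may be split. If $x_{i,C}$ is the share of bidder $i$, the value it obtains is $W_i=\sum_Cw_Cx_{i,C}V_{i,C}$.

### 4.2 Equilibrium Concept

As in Badanidiyuru (2026), each multiplier is determined by a binding constraint.

**Definition 4.1 (First Price, FPA).** Bidder $i$ spends $r_i=\mu_iW_i$. An equilibrium has $\mu_i\in(0,1]$ and $r_i\le B_i$ for all $i$, with $\mu_i=1$ whenever $r_i<B_i$.

This is the first-price pacing equilibrium. One exists, and its multipliers, hence its revenue $R=\sum_ir_i>0$, are unique (Conitzer et al., 2022). Since $r_i=\min\{B_i,W_i\}$, revenue equals liquid welfare. All our first-price results therefore hold for both metrics.

**Definition 4.2 (Second Price without Budgets, SPA).** Winners pay the second-highest bid. An equilibrium has $\mu_i\ge1$ for all $i$, and each bidder spends exactly $W_i$.

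Here revenue equals welfare.

## 5. Main Results

Complete proofs are in Appendices A and B.

### 5.1 Summary of Results

**Table 1.** Worst cases along a filtration. The first row is due to Badanidiyuru (2026).

| Bidder type | Auction | Number of $\varepsilon$-regressions | Cumulative loss |
|---|---|---|---|
| tCPA | FPA | $0$ | $0$ |
| tCPA + Budget | FPA | $(\frac12+o(1))(\ln n/\varepsilon)^2$ | $\Theta(\min\{T,\sqrt T\ln n\})$ |
| tCPA | SPA | unbounded for $n=2$ and any $\varepsilon<\frac12$ | $\Theta(T)$ |

### 5.2 Positive Results: Lifetime Guarantees

**Theorem 5.1 (Quadratic Variation of Log Revenue).** Take any filtration of a first-price market with $n$ bidders, and let $G=R_T/R_0$. Then $\frac12\le G\le n$ and
$$\sum_{t=1}^T\ln^2\frac{R_t}{R_{t-1}}\ \le\ \ln^2(2en)-\ln^2\frac nG-3 .$$

*Proof Sketch.* Consider the potential $\Phi=R-\sum_iB_i\ln\mu_i$. A launch that moves revenue from $R$ to $R'$ raises $\Phi$ by at least $R'-R-R\ln(R'/R)$. Calibration gives the ceiling $\Phi_t-\Phi_0\le R_t\ln(enR_0/R_t)-R_0$, which itself moves with revenue. We invert the ceiling to obtain a nondecreasing lower bound on revenue, and charge each squared increment to the growth of that lower bound. See Appendix A.2.

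**Corollary 5.2 (Few Regressions).** In the same setting, the number of $\varepsilon$-regressions is at most
$$\frac{\ln^2(2en)-\ln^2(n/G)}{2\varepsilon^2}\ \le\ \frac{\ln^2(2en)}{2\varepsilon^2}.$$
The cumulative loss is at most $\frac12\sqrt T\ln(2en)+\frac12\ln2$.

In particular, a filtration with bounded overall growth $G$ has only $O(\ln n/\varepsilon^2)$ regressions.

**Remark 5.3 (Extensions).** If no prediction ever exceeds $\Gamma$ times its value under $\mathcal M_0$, both results hold with $1+\Gamma$ in place of $n$. Both also hold for pay-your-bid position auctions with fixed slot discounts. See Appendix A.4.

### 5.3 Negative Results: Repeated Regressions

#### 5.3.1 First Price with Budgets

**Theorem 5.4 (Tightness).**

1. As $n\to\infty$ and $\varepsilon\to0$, at any relative rate,
$$N(n,\varepsilon)=\Big(\frac12+o(1)\Big)\Big(\frac{\ln n}{\varepsilon}\Big)^2 .$$
2. Uniformly over $n\ge2$ and $\varepsilon\le\frac15$, we have $N(n,\varepsilon)=\Theta((\ln n/\varepsilon)^2)$. For each fixed $\varepsilon<\frac12$, we have $N(n,\varepsilon)=\Theta(\ln^2n)$ as $n\to\infty$.
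3. Uniformly over $n\ge2$ and $T\ge1$, we have $L(n,T)=\Theta(\min\{T,\sqrt T\ln n\})$. If $n\to\infty$ and $T/\ln^2n\to\infty$, then $L(n,T)=(\frac12+o(1))\sqrt T\ln n$.

*Proof Sketch.* A team of symmetric advertisers acts like one bidder whose value rises as the model learns which member suits each user. One small team can make the whole market oscillate by repeatedly displacing unbudgeted demand and then retreating. When its values can rise no further, a slightly richer team takes over. See Appendices B.1–B.5.

#### 5.3.2 Second Price without Budgets

**Theorem 5.5 (All Two-Bidder Revenue Paths).** Let $\rho_0,\dots,\rho_T>0$. The following are equivalent.

1. Some two-bidder second-price market has a filtration in which each $\mathcal M_t$ has an equilibrium of revenue $\rho_t$.
2. $\max_t\rho_t<2\min_t\rho_t$.

When they hold, for any $\eta>0$ the market and filtration can be chosen so that these equilibria have no ties and *every* equilibrium of $\mathcal M_t$ has revenue within $\eta$ of $\rho_t$.

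*Proof Sketch.* Normalize both bidders' total values to one. The equilibria are critical points of $ab/((1-a)(1-b))$ on the frontier of attainable value pairs $(a,b)$. If the frontier is close to a level curve of this function, an arbitrarily small outward perturbation can place the critical point wherever we wish. Nested frontiers can be realized by a filtration. See Appendix B.6.

### 5.4 Discussion

A test of monotonicity gives the same verdict on the last two rows of Table 1, but their long-run behavior differs. Under first price, the average loss per launch tends to zero, uniformly over all markets with $n$ bidders. Under second price it can stay arbitrarily close to $1/4$.

These are worst-case statements. The first-price constructions split ties and use very many clusters, and we make no claim that they resemble deployed systems.

## 6. Counterexamples

**Representative Counterexample: Losing a Third, Repeatedly.** There are two user segments, $O$ and $Z$, each of weight 1. An *incumbent* has budget 1 and value 2 on $O$ only. An unbudgeted *outsider* has value 1 on $Z$ only.

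A *team* has $2^c$ members, each with budget $2^{-c}$. In both segments, users carry uniformly distributed $c$-bit labels. A user is worth $2^c$ to the member named by the label, and nothing to the other members. Once $j$ bits are revealed on a segment, the members consistent with them have predicted value $2^j$. Reveal one bit per launch, alternately on $O$ and on $Z$.

| Model | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Team's top value on $(O,Z)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ | $(4,2)$ | $(4,4)$ |
| Team multiplier | $1$ | $1$ | $1/2$ | $1/2$ | $1/4$ |
| Incumbent multiplier | $1/2$ | $1$ | $1/2$ | $1$ | $1/2$ |
| Prices on $(O,Z)$ | $(1,1)$ | $(2,1)$ | $(1,1)$ | $(2,1)$ | $(1,1)$ |
| Revenue | 2 | 3 | 2 | 3 | 2 |

Under even-numbered models, the incumbent buys $O$ and the team buys $Z$. Under odd-numbered models, they share $O$ equally and the outsider buys $Z$. Thus $2^c+2$ bidders produce $c$ regressions of one third.

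**Key Insights.** The team's spending adds to revenue on $O$, but only replaces the outsider's spending on $Z$. This example stays at one revenue scale and yields one factor of $\ln n$. Appendix B.2 obtains the second factor by passing through many scales.

## 7. Conclusion

**Summary.** Budgets allow better predictions to lower first-price revenue, but the worst-case number of $\varepsilon$-regressions is finite and asymptotic to $\frac12(\ln n/\varepsilon)^2$. In two-bidder second-price markets, the refinement order places no restriction on the revenue path beyond a factor-two range.

**Implications.** In a fixed first-price market with calibrated models, the potential $\Phi$ cannot fall under refinement, and it rises strictly whenever revenue changes. It can be computed from revenue, budgets, and multipliers. An observed fall in $\Phi$ therefore shows that calibration, nesting, equilibrium, or stationarity has failed. A fall in revenue alone does not.

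## Appendix A. Proofs of Main Positive Results

### A.1 Comparing Two Models

At a first-price equilibrium, set $\Phi=R-\sum_iB_i\ln\mu_i$. Up to a constant, this is the optimal value of the Eisenberg–Gale program, although the proofs do not use that fact. The factor two in part 2 below is the known efficiency bound, and we include its short proof.

**Lemma A.1.** Let $\mathcal M$ and $\mathcal M'$ be any two models on one market, with unprimed and primed equilibrium quantities. Put $S=\sum_i\mu_i'W_i$.

1. $S\le nR'$ and $R\le nR'$.
2. If $\mathcal M'\succeq\mathcal M$, then $S\le R'$ and $R\le2R'$.
3. $\Phi-\Phi'\le R-R'+R\ln(S/R)$.

*Proof.* Clusters go to highest bidders, so $R'$ is the maximum of $\sum_i\mu_i'\widetilde W_i$ over all value vectors $\widetilde W$ attainable under $\mathcal M'$.

(1) Under any model, giving everything to bidder $i$ yields it the value $A_i$. Hence $\mu_i'W_i\le\mu_i'A_i\le R'$, and summing gives $S\le nR'$. If $\mu_i'=1$, then $r_i\le W_i\le R'$. If $\mu_i'<1$, then $r_i\le B_i=r_i'\le R'$. So $R\le nR'$.

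(2) Copy the allocation of each cluster of $\mathcal M$ to its subclusters. By calibration this attains $W$ under $\mathcal M'$, so $S\le R'$. The two cases in (1) show that $r_i\le r_i'+\mu_i'W_i$. Thus $R\le R'+S\le2R'$.

(3) We have $\Phi-\Phi'=R-R'+\sum_iB_i\ln(\mu_i'/\mu_i)$. If $r_i<B_i$, then $\mu_i=1$ and the $i$th logarithm is nonpositive. Replacing every $B_i$ by $r_i$ therefore cannot decrease the sum. By Jensen's inequality,
$$\sum_ir_i\ln\frac{\mu_i'}{\mu_i}\le R\ln\Big(\frac1R\sum_ir_i\frac{\mu_i'}{\mu_i}\Big)=R\ln\frac SR.\qquad\square$$

### A.2 Proof of Theorem 5.1

Scale values and budgets so that $R_0=1$. By Lemma A.1, every $R_t$ lies in $[\frac12,n]$. Applying the lemma to the ordered pairs $(\mathcal M_{t-1},\mathcal M_t)$ and $(\mathcal M_t,\mathcal M_0)$ gives
$$\Phi_t-\Phi_{t-1}\ \ge\ R_t-R_{t-1}-R_{t-1}\ln\frac{R_t}{R_{t-1}}\ \ge\ 0,\tag{1}$$
$$\Phi_t-\Phi_0\le H(R_t),\qquad\text{where } H(z)=z\ln(en/z)-1.\tag{2}$$

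**Inverting the ceiling.** On $(0,n]$ the function $H$ is strictly increasing, with $H'(z)=\ln(n/z)$ and $H(0+)=-1$. So there is a unique $\lambda_t\in(0,R_t]$ with $H(\lambda_t)=\Phi_t-\Phi_0$. By (1), $\lambda_t$ is nondecreasing in $t$. Also $\lambda_0<\frac12$, since $H(\frac12)=\frac12(\ln(2n)-1)>0$.

**One launch.** Fix $t$, and let $I$ be the interval with endpoints $R_{t-1}$ and $R_t$. On $(0,n]$ define
$$\varphi(z)=\ln(n/z)\,\mathbf 1_{[\lambda_{t-1},\lambda_t]}(z),\qquad\psi(z)=|\ln(R_t/z)|\,\mathbf 1_I(z),\qquad\omega(z)=\min\{2,1/z\}.$$
Then $\int\varphi=\Phi_t-\Phi_{t-1}$, and $\int\psi$ equals the middle expression in (1). Hence $\int(\varphi-\psi)\ge0$.

We claim that $\varphi\ge\psi$ on $(0,\lambda_t]$. Both endpoints of $I$ are at least $\lambda_{t-1}$, so $\psi$ vanishes below $\lambda_{t-1}$. For $z\in[\lambda_{t-1},\lambda_t]$ we have $z\le R_t\le n$, so $\psi(z)\le\ln(R_t/z)\le\varphi(z)$. This proves the claim.

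Above $\lambda_t$ we have $\varphi=0\le\psi$. Since $\omega$ is nonincreasing, $(\varphi-\psi)(\omega-\omega(\lambda_t))\ge0$ everywhere. Therefore
$$\int(\varphi-\psi)\,\omega\ \ge\ \omega(\lambda_t)\int(\varphi-\psi)\ \ge\ 0 .$$
On $I\subseteq[\frac12,n]$ we have $\omega(z)=1/z$, and so
$$\frac12\ln^2\frac{R_t}{R_{t-1}}=\int\psi\,\omega\ \le\ \int_{\lambda_{t-1}}^{\lambda_t}\ln(n/z)\,\omega(z)\,dz .$$

**Summing over launches.** Using $\lambda_T\le G$ and $H(\lambda_0)=0$,
$$\sum_t\ln^2\frac{R_t}{R_{t-1}}\le4H(\tfrac12)+2\int_{1/2}^G\frac{\ln(n/z)}z\,dz=2\ln(2n)-2+\ln^2(2n)-\ln^2\frac nG .$$
The right side equals $\ln^2(2en)-3-\ln^2(n/G)$. $\square$

### A.3 Proof of Corollary 5.2

Let $t_1<\dots<t_N$ be the $\varepsilon$-regressions. We may assume $N\ge1$. Apply Theorem 5.1 to the filtration with indices
$$0,\ t_1-1,\ t_1,\ t_2-1,\ t_2,\ \dots,\ t_N-1,\ t_N,\ T,$$
where repeated models are allowed.

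Each of the $N$ regressions has log increment at most $-\varepsilon$. Since $R_{t_N}\ge R_0/2$, the log increments of the $N$ steps immediately preceding them sum to at least $N\varepsilon-\ln2$. By Cauchy–Schwarz, the quadratic variation is at least
$$N\varepsilon^2+\frac{(N\varepsilon-\ln2)_+^2}N\ \ge\ 2N\varepsilon^2-2\varepsilon\ln2\ \ge\ 2N\varepsilon^2-3 .$$
This proves the bound on $N$.

For the cumulative loss, put $y_t=\ln(R_t/R_{t-1})$. Then
$$\sum_t(1-e^{y_t})_+\le\sum_t(-y_t)_+=\frac12\sum_t|y_t|-\frac12\ln G\le\frac12\sqrt T\ln(2en)+\frac12\ln2.\qquad\square$$

### A.4 Proof of Remark 5.3

The number of bidders entered only through the bounds $\sum_i\mu_{i,0}W_{i,t}\le nR_0$ and $R_t\le nR_0$. Suppose predictions never exceed $\Gamma\ge1$ times their initial values. Then, user by user, the first sum is at most $\Gamma R_0$. The inequality $r_{i,t}\le r_{i,0}+\mu_{i,0}W_{i,t}$ then gives $R_t\le(1+\Gamma)R_0$.

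Beyond Definition 4.1, Lemma A.1 used three facts:

- The allocation maximizes the sum of accepted bids.
- Allocations can be copied to finer models.
- The largest value that one bidder can obtain is the same in every model.

All three hold in pay-your-bid position auctions with fixed slot discounts. Equilibria exist there by Afiouni and Kroer (2026). $\square$

## Appendix B. Counterexample Details

### B.1 Teams

A *team market* has weighted users, successively finer partitions $\mathcal P_0,\dots,\mathcal P_T$, and bidders called *teams*. At time $t$, team $g$ has a value $X_{g,t}$ that is constant on each cluster of $\mathcal P_t$. These values need not be calibrated.

For an integer $k\ge2$, call the team market *$k$-admissible* if every team satisfies
$$\mathbb E[X_{g,t}\mid\mathcal P_{t-1}]\ge X_{g,t-1}\qquad\text{and}\qquad0\le X_{g,0}\le X_{g,t}\le kX_{g,0}$$
at all times. Expectations use the normalized user weights.

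**Lemma B.1.** The first-price revenue sequence of a $k$-admissible team market is the revenue sequence of a filtration in an ordinary market with $k$ bidders per team.

*Proof.* Fix a team and drop the subscript $g$. Put $Y_t=X_t-X_0$ and $\bar Y_t=\mathbb E[Y_t\mid\mathcal P_{t-1}]$, so that $\bar Y_t\ge Y_{t-1}\ge0$.

Given a user $u$, draw labels $J_0,\dots,J_T\in\{1,\dots,k\}$ as follows. The label $J_0$ is uniform. With probability $Y_{t-1}/\bar Y_t$, read as 1 if $\bar Y_t=0$, set $J_t=J_{t-1}$. Otherwise draw $J_t$ uniformly afresh. Do this independently for each team.

The new users are the tuples of positive probability consisting of $u$ and all labels. Each has weight $w_u$ times the probability of its labels. The model $\mathcal M_t$ records the $\mathcal P_t$-cluster and all labels up to time $t$. For member $i$ of the team, define
$$V_{i,t}=X_0+Y_t\,\xi_{i,t},\qquad\xi_{i,t}=\frac{k\,\mathbf 1[J_t=i]-1}{k-1}.$$
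Admissibility gives $0\le V_{i,t}\le X_t$, and $V_{i,t}=X_t$ when $i=J_t$.

The law of the labels up to time $t$ depends on $u$ only through its $\mathcal P_{t-1}$-cluster. So, given the $\mathcal M_{t-1}$-cluster, $Y_t$ has mean $\bar Y_t$ and is independent of $J_t$. A fresh uniform label gives $\xi_{i,t}$ mean zero. Hence
$$\mathbb E[Y_t\xi_{i,t}\mid\mathcal M_{t-1}]=Y_{t-1}\xi_{i,t-1}.$$
Thus $V_{i,t}$ is a martingale. If we take $V_{i,T}$ as the true value, then $V_{i,t}$ is the calibrated prediction of $\mathcal M_t$.

Give each member $1/k$ of the team's budget. Given a team equilibrium at time $t$, let every member use the team's multiplier, and assign the team's share of each cluster to member $J_t$. Prices are unchanged. Given $u$, the label $J_t$ is uniform, so each member spends $1/k$ of the team's spend. This is an equilibrium with the same revenue. $\square$

### B.2 The Many-Bidder Construction

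**Lemma B.2.** Let $0<\beta\le s<1$ and $D\ge1$, and let $k\ge2$ be an integer. Put
$$\sigma=-\ln(1-s),\qquad\Lambda=\ln\frac{k(1-\beta)}D,\qquad m=\lfloor\Lambda/\sigma\rfloor,$$
and assume $\Lambda\ge2\sigma$. Some market with $k(m+2)$ bidders has a filtration in which at least
$$\frac{(1-s)^2(\Lambda-2\sigma)^2}{2\beta^2}$$
launches each lose at least the fraction $\beta/(1+\beta+\Lambda/D)$ of revenue.

*Proof.* By Lemma B.1, it suffices to construct a $k$-admissible team market with $m+2$ teams. Put
$$\tau=-\ln(1-\beta^2/s)\le\sigma,\qquad P_j=e^{j\sigma},\qquad\eta_j=\frac1{DP_j}.$$

**Setup.** The initial clusters are regions $Z_0,\dots,Z_m$. Region $Z_0$ has weight 1, and $Z_j$ has weight $P_j-P_{j-1}=sP_j$ for $j\ge1$. Thus $Z_{\le j}=Z_0\cup\dots\cup Z_j$ has weight $P_j$.

For $0\le j\le m$, team $j$ has a budget equal to the weight of $Z_j$, and its value is always zero outside $Z_{\le j}$. Team 0 has value $1/(1-\beta)$ on $Z_0$. Team $j\ge1$ starts with value $\eta_j$ on $Z_{\le j}$. An unbudgeted team $*$ starts with value $\eta_j$ on $Z_j$ for $j\ge1$, and zero on $Z_0$.

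**Launches.** There are phases $j=1,\dots,m$. Phase $j$ opens with a launch that raises the value of team $j$ to $1/(1-\beta)$ on $Z_{\le j}$, and that of team $*$ to 1 on $Z_j$. It continues with $c_j=\lfloor(\Lambda-j\sigma)/\tau\rfloor$ cycles, which change only the values of team $j$.

A cycle starts with team $j$ at a constant value $X$ on $Z_{\le j}$. Put $X^+=e^\tau X$. The cycle consists of two launches.

1. Split off a fraction $\beta/s$ of each cluster in $Z_j$, and call these parts *dim*. Their total weight is $\beta P_j$. Set the value to $(1-\beta)X^+$ on the dim parts and to $X^+$ on the rest of $Z_{\le j}$.
2. Raise the value on the dim parts to $X^+$.

**Admissibility.** In step 1, the new mean on each cluster of $Z_j$ is $(1-\beta^2/s)X^+=X$. Every other change is an increase. From the opening of phase $j$ onward, the values of team $j$ on $Z_{\le j}$ are at least $1\ge\eta_j$ and at most
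$$\frac{e^{c_j\tau}}{1-\beta}\le\frac{e^{\Lambda-j\sigma}}{1-\beta}=k\eta_j .$$
In particular $\eta_j\le1\le k\eta_j$, which covers team $*$.

**Equilibria in phase $j$.** Team $*$ and all teams $l>j$ use multiplier 1. They bid at most 1 on $Z_{\le j}$, and team $*$ bids exactly 1 on $Z_j$. Teams $l>j$ receive nothing. Team $*$ is a highest bidder on each $Z_l$ with $l>j$, and buys these regions for a total of
$$E_j=\sum_{l>j}\eta_l\,sP_l\le\frac{ms}D\le\frac\Lambda D .$$
For $l\le j$, let $X_l\ge1/(1-\beta)$ be the current largest value of team $l$.

*Before step 1 and after step 2.* Each team $l\le j$ uses multiplier $1/X_l$. The price is 1 throughout $Z_{\le j}$, and team $l$ exhausts its budget by buying $Z_l$. Revenue is $P_j+E_j$.

*After step 1.* Each team $l\le j$ uses multiplier $1/((1-\beta)X_l)\le1$. The dim parts have price 1 and go to team $*$. The rest of $Z_{\le j}$ has weight $(1-\beta)P_j$ and price $1/(1-\beta)$, and team $j$ is a highest bidder on all of it. Each team $l<j$ exhausts its budget on a $1-\beta$ fraction of $Z_l$. Team $j$ buys the remainder for $P_j-P_{j-1}$, which is its budget. Revenue is $(1+\beta)P_j+E_j$.

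Both profiles satisfy Definition 4.1. Since $P_j\ge1$, each step 2 loses at least the claimed fraction.

**Counting.** The number of cycles equals the number of pairs of positive integers $(j,c)$ with $j\sigma+c\tau\le\Lambda$. The unit squares with these upper right corners cover the triangle $\{x,y>0:x\sigma+y\tau\le\Lambda-2\sigma\}$. So there are at least $(\Lambda-2\sigma)^2/(2\sigma\tau)$ cycles. Finally, $\sigma\le s/(1-s)$ and $\tau\le(\beta^2/s)/(1-s)$, so $\sigma\tau\le\beta^2/(1-s)^2$. $\square$

### B.3 Realizing Nested Frontiers with Two Bidders

For two bidders, let $K(\mathcal M)$ be the set of nonnegative pairs $(a,b)$ dominated by the values $(W_1,W_2)$ of some allocation of the clusters of $\mathcal M$. For positive multipliers, the maximizers of $\mu_1a+\mu_2b$ over $K(\mathcal M)$ are exactly the value pairs of allocations to highest bidders.

The next lemma restates Blackwell's comparison of two-state experiments. We use the following classical form (Blackwell, 1953; Strassen, 1965). Suppose finitely supported real random variables $\zeta,\zeta'$ have equal means and satisfy $\mathbb E(\zeta-c)_+\le\mathbb E(\zeta'-c)_+$ for all $c$. Then they admit a coupling with $\mathbb E[\zeta'\mid\zeta]=\zeta$.

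**Lemma B.3.** Let $A_1,A_2>0$. Let $K_0\subseteq\dots\subseteq K_T\subseteq[0,A_1]\times[0,A_2]$ be convex polygons containing $(0,0)$, $(A_1,0)$, and $(0,A_2)$. Some market with total values $A_1,A_2$ has a filtration with $K(\mathcal M_t)=K_t$ for all $t$.

*Proof.* Put $A=A_1+A_2$. The upper boundary of $K_t$ runs from $(0,A_2)$ to $(A_1,0)$ along edge vectors $(x_e,-y_e)$ with $x_e,y_e\ge0$. Let $\zeta_t$ equal $x_e/(x_e+y_e)$ with probability $(x_e+y_e)/A$. Its mean is $A_1/A$. For $\theta\in[0,1]$,
$$\max_{K_t}\{\theta a+(1-\theta)b\}=\sum_e\max\{\theta x_e,(1-\theta)y_e\}=(1-\theta)A_2+A\,\mathbb E(\zeta_t-1+\theta)_+ .$$
Since the polygons are nested, consecutive variables $\zeta_t$ admit martingale couplings. Join these couplings into a Markov chain.

Let the users be the paths of the chain, weighted by their probabilities, with values $(A\zeta_T,A(1-\zeta_T))$. Let $\mathcal M_t$ record the path up to time $t$. Its predictions are $(A\zeta_t,A(1-\zeta_t))$, so the display also gives the support function of $K(\mathcal M_t)$ in nonnegative directions. Both sets are compact, convex, and downward closed in the nonnegative quadrant, so they coincide. $\square$

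### B.4 The Two-Bidder First-Price Construction

**Lemma B.4.** For $\varepsilon\le\frac15$, we have $N(2,\varepsilon)\ge1/(50\varepsilon^2)$.

*Proof.* Bidder 1 has budget 1, bidder 2 has no budget, and $(A_1,A_2)=(2,\frac32)$. Put $d=5\varepsilon\le1$. For integers $0\le j\le1/(2d^2)$, define points $z_t=(a_t,b_t)$ by
$$z_{2j}=(1,\ 1+jd^2),\qquad z_{2j+1}=\Big(1+d,\ \frac1{1+d}+jd^2\Big).$$
They lie in $[0,2]\times[0,\frac32]$. Apply Lemma B.3 to the polygons
$$K_t=\operatorname{conv}\{(0,0),(2,0),(0,\tfrac32),z_0,\dots,z_t\}.$$

We claim that $z_t$ maximizes $a/a_t+b$ over $K_t$. Its value at $z_t$ is $1+b_t$, and we check the other generating points.

- The corners give at most $1+b_t$, because $b_t\ge1/a_t$ and $1\le a_t\le2$.
- Earlier points of the same parity have the same $a$ and smaller $b$.
- If $t=2j+1$ and $i\le j$, then $z_{2i}$ gives $\frac1{1+d}+1+id^2\le1+b_t$.
- If $t=2j$ and $i<j$, then $z_{2i+1}$ gives $2+\frac{d^2}{1+d}+id^2\le1+b_t$.

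So the multipliers $(1/a_t,1)$ support an equilibrium in which bidder 1 spends exactly 1, and $R_t=1+b_t$. Each odd launch loses $d/(1+d)\ge d/2$ from a revenue of at most $\frac52$, and is therefore an $\varepsilon$-regression. There are at least $1/(2d^2)$ odd launches. $\square$

### B.5 Proof of Theorem 5.4

The upper bounds follow from Corollary 5.2 and the trivial bound $L(n,T)\le T$.

**Parts 1 and 2.** Fix $\varepsilon_0<\frac12$ and let $\varepsilon\le\varepsilon_0$. Write $\ell=\ln n$, and apply Lemma B.2 with
$$D=\ell^2,\qquad k=\Big\lfloor\frac n{\ell^2+2}\Big\rfloor,\qquad\beta=\frac{\varepsilon(1+1/\ell)}{1-\varepsilon},\qquad s=\max\{\beta,1/\ell\}.$$
For $n$ large in terms of $\varepsilon_0$ alone, $s$ is bounded away from 1 and $\ell-O(\ln\ell)\le\Lambda\le\ell$. The hypotheses of the lemma then hold.

We have $m\le\Lambda/s\le\ell^2$, so at most $n$ bidders are used. Each counted launch loses at least the fraction $\beta/(1+\beta+1/\ell)=\varepsilon$. Hence, as $n\to\infty$ and uniformly in $\varepsilon\le\varepsilon_0$,
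$$N(n,\varepsilon)\ge(1-o(1))\,(1-s)^2(1-\varepsilon)^2\,\frac{\ell^2}{2\varepsilon^2}.$$
If also $\varepsilon\to0$, then $s\to0$, which proves part 1. The same bound proves part 2 for large $n$. For $\varepsilon\le\frac15$, Lemma B.4 covers the remaining bounded range of $n$.

**Part 3.** Given $j$ regressions in a filtration, keep only the models just before and just after each of them. This leaves $2j-1$ launches, and we may add more by repeating the last model. Therefore
$$L(n,T)\ge\varepsilon\min\{N(n,\varepsilon),T/2\}.$$
Take $\varepsilon=\min\{\frac15,\ell/\sqrt T\}$. Part 2 gives $N(n,\varepsilon)=\Omega(T)$, which yields the stated order. If $n\to\infty$ and $T/\ell^2\to\infty$, part 1 gives $N(n,\varepsilon)=(\frac12+o(1))T$, which yields the constant. $\square$

### B.6 Proof of Theorem 5.5

Write $(a,b)=(W_1,W_2)$. The impressions won by bidder 1 are worth $A_2-b$ to bidder 2, and symmetrically for bidder 2. The binding CPA constraints are therefore
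$$a=\mu_2(A_2-b),\qquad b=\mu_1(A_1-a).\tag{3}$$
Revenue is $a+b$.

**Necessity.** Since $\mu_1,\mu_2\ge1$, equation (3) gives $a+b\ge\max\{A_1,A_2\}$. Also $a+b<A_1+A_2$, because $(a,b)=(A_1,A_2)$ would force $a=b=0$. The totals $A_i$ do not depend on the model, so condition 2 follows.

**Sufficiency.** By scaling, we may assume that every $\rho_t$ lies in $(1,2)$. Take $A_1=A_2=1$. On the open unit square define
$$Q(a,b)=\ln\frac{ab}{(1-a)(1-b)}.$$
There, equation (3) says that $(\mu_1,\mu_2)=ab\,\nabla Q(a,b)$. Call a point $z$ of the open square *critical* for a convex set $K$ if it maximizes $z'\mapsto\nabla Q(z)\cdot z'$ over $K$.

*Step 1: nested curves.* For $\kappa>1$, the level set $Q=\ln\kappa$ is the graph of
$$F_\kappa(a)=\frac{\kappa(1-a)}{a+\kappa(1-a)}.$$
This function is nondecreasing in $\kappa$, and its first two derivatives in $a$ are strictly negative on $[0,1]$. The sum $a+F_\kappa(a)$ ranges from 1 to $2\sqrt\kappa/(1+\sqrt\kappa)$. Fix $\kappa$ so large that this maximum exceeds every $\rho_t$.

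For $\gamma>0$, choose $a_t\in(0,1)$ with $a_t+F_{\kappa+\gamma t}(a_t)=\rho_t$. Define
$$\kappa_t(a)=\kappa+\gamma\big(t+(a-a_t)^2\big),\qquad f_t(a)=F_{\kappa_t(a)}(a),\qquad z_t=(a_t,f_t(a_t)).$$
As $\gamma\to0$, each $f_t$ tends to $F_\kappa$ in $C^2[0,1]$. Fix $\gamma$ so small that all $f_t'$ and $f_t''$ are negative.

Each graph joins $(0,1)$ to $(1,0)$. We have $f_t\le f_{t+1}$ because $\kappa_t\le\kappa_{t+1}$. Along the graph of $f_t$, the function $Q$ equals $\ln\kappa_t(a)$, whose derivative has the sign of $a-a_t$.

*Step 2: a unique critical point.* Let $K_t$ be the convex hull of the region under $f_t$ and the two points $(\delta,1)$ and $(1,\delta)$. These sets are nested. Choose $\delta>0$ so small that, for every $t$, the Pareto frontier of $K_t$ consists of three pieces:

- a segment from $(\delta,1)$ that is tangent to the graph of $f_t$;
- an arc of the graph with $z_t$ in its interior;
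- a tangent segment ending at $(1,\delta)$.

This is possible because, by strict concavity, the two tangency points tend to the ends of the graph as $\delta\to0$.

The frontier is $C^1$ in the open square, so the critical points are the points where the derivative of $Q$ along it vanishes. On the arc, only $z_t$ qualifies.

The line containing the first segment joins $(\delta,1)$ to some point $(1,q)$ with $0<q<1$. Parametrize this part of the line affinely by $y\in(0,1)$. Then
$$Q=\ln\Big(1+\frac{\delta}{(1-\delta)y}\Big)+\ln\Big(1+\frac q{(1-q)(1-y)}\Big),$$
which is convex in $y$. Its derivative is negative at the tangency point, hence on the whole first segment. The last segment is symmetric. So $z_t$ is the only critical point of $K_t$. By strict concavity, it is also the unique maximizer of $\nabla Q(z_t)\cdot z$ over $K_t$.

*Step 3: finite models.* Take a finite grid in $[0,1]$, of mesh at most $h$, containing $0$, $1$, and all the $a_t$. Let $K_t^h$ be the convex hull of $(0,0)$, $(\delta,1)$, $(1,\delta)$, and the points $(a,f_t(a))$ for $a$ in the grid. These polygons are nested in $t$, lie inside $K_t$, and converge to $K_t$ in Hausdorff distance as $h\to0$. Realize them by Lemma B.3.

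The point $z_t$ belongs to $K_t^h$. It is the unique maximizer there for the multipliers that (3) prescribes, and these multipliers exceed 1 because $\rho_t>1$. So $\mathcal M_t$ has an equilibrium of revenue $\rho_t$. Every cluster has a positive bid, and a tied cluster would produce a segment of maximizers. Hence this equilibrium has no ties.

*Step 4: all other equilibria.* Let $z=(a,b)$ be any equilibrium value pair for $K_t^h$, and put $\theta=\mu_1/(\mu_1+\mu_2)$. Pareto optimality gives $a,b\ge\delta$. Equation (3) then gives $a,b<1$ and
$$\theta\,a(1-a)=(1-\theta)\,b(1-b).\tag{4}$$

The two tangent segments of $K_t$ have finite negative slopes. So there is $\theta_0>0$, independent of $h$, such that the unique maximizer of $\theta a+(1-\theta)b$ over $K_t$ is $(\delta,1)$ when $\theta<\theta_0$, and $(1,\delta)$ when $\theta>1-\theta_0$. The same holds over $K_t^h$, which contains both points. Since $a,b<1$, every equilibrium has $\theta\in[\theta_0,1-\theta_0]$.

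Now let $(z,\theta)$ be any limit point of equilibria as $h\to0$. Then $z$ maximizes $\theta a+(1-\theta)b$ over $K_t$, has $a,b\ge\delta$, and satisfies (4) with $0<\theta<1$. If either coordinate were 1, equation (4) would force $z=(1,1)$, which is not in $K_t$. So $z$ lies in the open square, and (4) makes it critical. By Step 2, $z=z_t$.

By compactness, for all sufficiently small $h$, every equilibrium of every $\mathcal M_t$ has revenue within $\eta$ of $\rho_t$. $\square$

## Appendix C. Open Problems

1. *Fixed loss size.* For fixed $\varepsilon<\frac12$, does $N(n,\varepsilon)/\ln^2n$ converge, and to what? Our constants match only as $\varepsilon\to0$.
2. *Small models.* What is the largest number of regressions when the final model has a prescribed number of clusters?
3. *More second-price bidders.* Which revenue paths are possible with three or more tCPA bidders?
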